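# Staggered Outages in Partially-Synchronized DEC-MDPs: A Quasi-Polynomial Hierarchy under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-synchronized DEC-MDP, a center coordinates agents who sometimes lose contact with it and follow emergency policies until they return. We ask how the timing of these outages affects the cost of near-optimal planning. Assume bounded rewards, and fix the number of agents, a finite horizon, a small additive error, and any nonempty timetable of permitted outages. The cost is governed by the length $k$ of the longest *relay* in the timetable, a chain of outages in which each overlaps only its neighbors. Instances of size $N$ can be solved in time $N^{O(\log^k N)}$, and under the Exponential Time Hypothesis (ETH) they require time $N^{\log^{k-o(1)}N}$. For infinite horizons with a fixed number $n\ge2$ of agents and a fixed discount factor, the optimal power of the logarithm under ETH grows as $\Theta(\log(1/\varepsilon))$ with the error $\varepsilon$, even when links fail independently at random.

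## Introduction

Picture a dispatcher with two taxis, each of which must pass through several tunnels. Before a taxi enters a tunnel, the dispatcher tells it how to react to whatever it may find there. On one day the taxis enter and leave their tunnels together. On another day they take turns: the second goes in before the first comes out, and the first goes in again before the second comes out. Each taxi spends the same time out of contact on both days. Is one day harder to plan than the other?

Seuken, Cavallo, and Parkes (2008) introduced *partially-synchronized DEC-MDPs* (PS-DEC-MDPs) to model such domains. They classified exact planning by how long a single agent can stay inaccessible. We study approximate planning, and find that what matters is how the outages of different agents interlock. On the second day, every instruction is chosen while the outcome of an earlier one is still hidden. Each such hand-over multiplies the exponent of the running time by $\log N$.

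Our results assume bounded rewards and a fixed number of agents, discount factor and error $\varepsilon$. The lower bounds assume ETH.

* **Every fixed timetable.** If the longest relay has length $k\ge1$, an $\varepsilon$-optimal policy can be computed in time $\exp(O(\log^{k+1}N))$ (Theorem 1). For small $\varepsilon$, and for every $\varepsilon<1$ without discounting, the exponent is optimal up to powers of $\log\log N$ (Theorem 2).
* **Infinite horizons.** Normalize values to $[0,1]$ and let $\kappa=\lfloor\log_\gamma\varepsilon\rfloor\ge2$, where $\gamma$ is the discount factor. Time $\exp(O(\log^\kappa N))$ suffices. With at least two agents, this is optimal in the same sense whenever $\gamma\le1/2$ and $\varepsilon$ is not a power of $\gamma$ (Theorem 3). For $\gamma=1/2$, each further bit of accuracy therefore costs one more logarithm.
* **Random failures.** With at least two agents and independent link failures at a fixed rate, the power of the logarithm is still $\Theta(\log(1/\varepsilon))$ (Theorem 4).

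### Related Work

Exact finite-horizon planning is NP-complete for transition-independent DEC-MDPs (Becker et al. 2004) and NP-hard for PS-DEC-MDPs (Seuken, Cavallo, and Parkes 2008). Without independence, planning under intermittent communication is NEXP-complete (Al-Husseini, Kochenderfer, and Wray 2026). Liu and Zhang (2023) give quasi-polynomial algorithms under observability and information-sharing assumptions.

The closest results concern *free games*, in which non-communicating provers answer independent questions. Aaronson, Impagliazzo, and Moshkovitz (2014) showed that approximating their value to a small constant error takes time $N^{\tilde\Theta(\log N)}$ under ETH. This is essentially our case $k=1$. They also showed that more provers do not help: under ETH, such a protocol for 3SAT with $m$ clauses needs $\Omega(\sqrt m)$ bits. Later work sharpened the dependence on the approximation quality (Manurangsi and Raghavendra 2017; Golowich 2026). Staggering breaks the square-root barrier. Two agents with $k$ alternating outages can verify 3SAT with $\tilde O(m^{1/(k+1)})$ bits, and our algorithm shows that this exponent is optimal under ETH.

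We borrow several techniques. Our Bellman equation follows the common-information approach (Nayyar, Mahajan, and Teneketzis 2013). The algorithm applies recursively the idea of replacing a distribution by a small sample (Babai and Kimmel 1997; Lipton, Markakis, and Mehta 2003). Round-dependent exponents also appear in online Merlin–Arthur communication (Chakrabarti et al. 2015). Provers who take turns sustaining a commitment come from relativistic cryptography (Kent 1999; Lunghi et al. 2015). Our protocol adapts the folding of encoded tables in Ligero (Ames et al. 2017) and WHIR (Arnon et al. 2024). Lemma 4 is a form of the known *mutual correlated agreement* property (Arnon et al. 2024; Zeilberger 2024), and we prove the version we need.

## Partially-Synchronized DEC-MDPs with Timetables

**Definition 1 (PS-DEC-MDP; Seuken, Cavallo, and Parkes 2008).** There are a center and $n$ local agents, each with finite state and action sets.

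* The center's state evolves according to $P_c(s_c'\mid s_c,a_c)$. Its own reward is zero.
* Agent $i$ has transitions $P_i(s_i'\mid s_i,s_c,a_i,a_c)$ and rewards $R_i(s_i,s_c,a_i,a_c)$. All transitions are drawn independently.
* Agent $i$ is *accessible* when its state lies in a set $AS_i$. Otherwise it cannot communicate, and $P_i$ and $R_i$ do not depend on $(s_c,a_c)$.
* The initial state is given, and in it all agents are accessible.

With a finite horizon $T$, the periods are $0,\dots,T-1$, and we allow transitions and rewards to depend on the period. The value of a policy is $E[\sum_t\gamma^t\sum_iR_i]$, where $\gamma\in(0,1]$. With an infinite horizon we take $\gamma<1$ and multiply the value by $1-\gamma$. The optimal value is $V^*$.

**Definition 2 (Timetable).** An *outage* is a triple $(i,\tau,e)$ with $0\le\tau$ and $\tau+2\le e<T$. It means that agent $i$ is accessible in periods $\tau$ and $e$ and in none between them. A *timetable* $\mathcal T$ is a set of outages. An instance *respects* $\mathcal T$ if the following holds for all states and actions: when agent $i$ is accessible in period $\tau$, its next accessible period, if there is one, is either $\tau+1$ or some $e$ with $(i,\tau,e)\in\mathcal T$.

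A timetable only says which outages are permitted. Which ones occur may depend on chance and on the actions taken. Every instance respects the *full* timetable, which contains all outages.

**Definition 3 (Relay).** A *relay* of length $k$ is a sequence of outages $(i_j,\tau_j,e_j)$, $j=1,\dots,k$, such that, with $e_0=\tau_1+1$,
$$i_j\ne i_{j+1}\quad\text{and}\quad e_{j-1}\le\tau_{j+1}<e_j<e_{j+1}\qquad(1\le j<k).$$
The *relay length* of a timetable is the length of the longest relay it contains.

If any two outages are nested or disjoint, the relay length is one. If all outages share a period of inaccessibility, it is at most two, however many agents there are. It never exceeds $T-2$. This bound is attained by the *alternating relay*, in which two agents take turns and $(\tau_j,e_j)=(j-1,j+1)$. See Figure 1.

| Period | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Agent 1 | ○ | ● | ○ | ● | ○ | ○ |
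| Agent 2 | ○ | ○ | ● | ○ | ● | ○ |

*Figure 1: The alternating relay of length four (● means inaccessible).*

### Policies and Value Functions

We allow general policies. The center and the accessible agents may pool everything they have seen. An inaccessible agent acts on what it knew at its last contact and on its own history since then. Randomization is permitted.

Seuken et al. let the center act on a short summary of its history, the *observation state*. We do not assume that this summary is sufficient. Our algorithm competes with all policies, while the good policies in our reductions use only the observation state and the period. The lower bounds therefore hold for either class.

The *visible state* is $x=(s_c,x_1,\dots,x_n)$, where $x_i$ is agent $i$'s state if it is accessible and $\bot$ otherwise. In period $t$ the center makes a *choice*, consisting of an action $a_c$ and a *plan* for each accessible agent. A plan is an emergency policy, governing the agent from period $t$ until it is next accessible.

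Given the current states and $a_c$, a plan determines the agent's expected reward $\rho_i$ while the plan is in force, discounted to period 0. It also determines when and in which state the agent returns.

**Definition 4 (Forecast).** A *forecast from period $t$* for agent $i$ is a pair $\mu_i=(p_i,(q_i^e)_{t\le e<T})$. Here $p_i$ is the distribution of the return time on $\{t,\dots,T\}$, where $T$ means "never". Each $q_i^e$ is a distribution on $AS_i$, giving the state upon a return in period $e$.

When $p_i(e)=0$, the entry $q_i^e$ is arbitrary, and we ignore it when counting forecasts. We write $\mu_i|_e$ for $\mu_i$ conditioned on a return time greater than $e$. If that event has probability zero, $\mu_i|_e$ is the forecast "never".

Plans can be optimized by linear programming. Let $y(t',s,a)$ be the probability that the plan is still in force in period $t'$ and takes action $a$ in state $s$. These numbers satisfy the usual flow equations. Conversely, every nonnegative solution is realized by choosing actions in proportion to $y(t',s,\cdot)$. The quantities $\rho_i$, $p_i(e)$ and $p_i(e)q_i^e(s)$ are linear in $y$.

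For a profile $\mu=(\mu_1,\dots,\mu_n)$ of forecasts from period $t$, we define $V_t(x,\mu)$, reading $x_i=\bot$ as "not seen yet". The forecasts of agents with $x_i\neq\bot$ are ignored. Put $V_T=0$. If $p_i(t)=0$ whenever $x_i=\bot$, put
$$V_t(x,\mu)=\sup_{\text{choices}}\Big\{\sum_{i:\,x_i\ne\bot}\rho_i+\sum_{s_c'}P_c(s_c'\mid s_c,a_c)\,V_{t+1}\big((s_c',\bot,\dots,\bot),\mu'\big)\Big\}.\tag{1}$$
Here $\mu'$ consists of the forecasts of the new plans and the old forecasts of the absent agents. In general, put
$$V_t(x,\mu)=E\big[V_t(x',\mu|_t)\big],\tag{2}$$
where $x'$ is obtained by letting each unseen agent $i$ independently return with probability $p_i(t)$, in a state drawn from $q_i^t$.

**Lemma 1.** *For a finite horizon, $V^*$ equals $V_0$ at the initial state. A policy whose choices always come within $\eta$ of the supremum in (1) is $T\eta$-optimal.*

*Proof.* Randomized policies are mixtures of deterministic ones. Under a deterministic policy, a center that is told everything known to the accessible agents knows the plan each agent is following. So it suffices to consider policies in which this center issues plans.

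While an agent is absent, its trajectory depends only on its plan and its own randomness. It affects the center's information only through the fact that it has not returned. Given that information, the absent agents' returns are therefore independent and distributed according to their conditioned forecasts. Thus $(x,\mu)$ is a controlled Markov process with the transitions used in (1) and (2).

The value of a policy is the expected sum of the numbers $\rho_i$ over all plans issued. Hence (1) and (2) are the Bellman equations of a finite-horizon MDP, and both claims follow by backward induction. □

## Computational Complexity of Approximate Planning

By *$\varepsilon$-planning* we mean computing a number in $[V^*-\varepsilon,V^*]$. Our algorithms also produce an $\varepsilon$-optimal policy. We make two assumptions.

**Assumption 1.** *The number of agents, the discount factor, the error and, for finite horizons, $T$ and $\mathcal T$ are fixed. Hidden constants may depend on them. The instance is given by explicit tables of rational numbers, of total size $N$.*

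**Assumption 2.** *Each reward $R_i$ lies in $[-1,1]$. The joint reward $\sum_iR_i$ lies in $[0,1]$ in every reachable state.*

Write $b=\lceil\log_2N\rceil$ and $B=nT^2$. At most $nT$ plans are issued and each has $|\rho_i|\le T$, so $|V_t|\le B$.

### Compressing Forecasts

We measure the distance between two profiles by
$$\Delta_t(\mu,\mu')=\max_x|V_t(x,\mu)-V_t(x,\mu')|.$$
The precision needed for a return in period $e$ depends on the outages that can start before $e$ and outlast it. For $t\le e<T$, let
$$E_j(t,e)=\{e'>e:\ (j,\tau,e')\in\mathcal T\text{ for some }\tau\text{ with }t\le\tau<e\},$$
$$d_i(t,e)=1+\max\{d_j(e,e'):\ j\ne i,\ e'\in E_j(t,e)\},$$
with $\max\emptyset=0$. Then $d_i(t,t)=1$. Unwinding the recursion shows that, for $(i,\tau,e)\in\mathcal T$, the number $d_i(\tau+1,e)$ is the length of the longest relay starting with that outage.

A *test for $(t,i,e,\mu)$* is a function on $AS_i$ of the form
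$$\phi(s)=V_e(x[i\leftarrow s],\nu).$$
Here $x$ is any visible state, and $x[i\leftarrow s]$ has its $i$th entry replaced by $s$. For each $j\ne i$, the forecast $\nu_j$ is either $\mu_j|_e$ or a *new* forecast, meaning one whose return time is supported on $E_j(t,e)\cup\{T\}$. Tests depend on $\mu$ only through the $p_j$ and the $q_j^{e'}$ with $j\ne i$ and $e'>e$.

**Lemma 2.** *Let $\mu,\hat\mu$ be profiles from period $t$.*

*(a) If they differ only in $p_i$, then $\Delta_t(\mu,\hat\mu)\le B\|p_i-\hat p_i\|_1$.*

*(b) If they differ only in $q_i^e$, then $\Delta_t(\mu,\hat\mu)\le\sup_\phi|\langle\phi,q_i^e-\hat q_i^e\rangle|$, where $\phi$ ranges over the tests for $(t,i,e,\mu)$.*

*Proof.* We may assume $x_i=\bot$. The value $V_t(x,\mu)$ is a supremum over strategies that map sequences of visible states to choices.

(a) Fix a strategy. Its expected payoff given agent $i$'s return time lies in $[-B,B]$ and does not depend on $p_i$. Average over the return time and take suprema.

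(b) Fix a strategy for periods $t,\dots,e-1$, with $V_e$ as terminal payoff. Run it through the returns of period $e$. Everything has the same distribution under $\mu$ and $\hat\mu$, except for agent $i$'s state in the event that its current absence ends at $e$. Outside this event the terminal payoffs agree.

On this event, the state is drawn from $q_i^e$ or $\hat q_i^e$, independently of the rest of the history. Every other agent who is then absent either still has its original forecast, now $\mu_j|_e$, or received a plan in a period $\tau\in[t,e)$. In the second case its forecast is new. So the terminal payoff is a test applied to agent $i$'s state. Average over histories and take suprema. □

Call a forecast from period $t$ for agent $i$ *$C$-coarse* if

* $p_i$ is uniform on a multiset of at most $C$ return times, and
* each $q_i^e$ with $p_i(e)>0$ is uniform on a multiset of at most $Cb^{d_i(t,e)}$ states.

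Let $\Phi_C(t,i,e,\mu)$ be the set of tests whose new forecasts are $C$-coarse as forecasts from period $e$.

For $j\neq i$ and $e'\in E_j(t,e)$ we have $d_j(e,e')\le d_i(t,e)-1$. A state takes $O(b)$ bits to write down, and so does $x$. Hence
$$\log|\Phi_C(t,i,e,\mu)|=O\big(b^{d_i(t,e)}\big).\tag{3}$$
Tests take values in $[-B,B]$. By Hoeffding's inequality and a union bound, for every constant $\xi>0$ and every distribution $q$ on $AS_i$ there is a distribution $\hat q$, uniform on a multiset of $O(b^{d_i(t,e)})$ states, with
$$|\langle\phi,q-\hat q\rangle|\le\xi\qquad\text{for all }\phi\in\Phi_C(t,i,e,\mu).\tag{4}$$

**Lemma 3.** *For every $\eta>0$ there is a constant $C$ such that the following hold for all $t$, $i$ and profiles $\mu$ from period $t$.*

*(a) If $\hat\mu$ differs from $\mu$ only in $q_i^e$, then*
$$\Delta_t(\mu,\hat\mu)\le\eta+\max_{\phi\in\Phi_C(t,i,e,\mu)}|\langle\phi,q_i^e-\hat q_i^e\rangle|.$$

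*(b) The forecast $\mu_i$ can be replaced by a $C$-coarse one, without enlarging the support of its return time, so that the profile moves by at most $\eta$ in $\Delta_t$.*

*Proof.* Both statements remain true when $C$ increases. It therefore suffices to find a constant for each statement and each $t$. We use backward induction on $t$, for all $\eta$ at once.

(a) If $e=t$, the only new forecast is "never", which is coarse, and Lemma 2(b) applies directly. If $e>t$, take any test. Apply (b) for period $e$, with error $\eta/(2n)$, to each of its new forecasts in turn. For a suitable constant $C$, this gives a member of $\Phi_C(t,i,e,\mu)$ within $\eta/2$ of the test at every state. Since $\|q_i^e-\hat q_i^e\|_1\le2$, Lemma 2(b) gives the claim.

(b) Let $\xi=\eta/(4T)$, and take the constant from (a) for period $t$ and error $\xi$. Replace each $q_i^e$ in turn using (4). By (a), the total cost is at most $2T\xi=\eta/2$. Now round $p_i$, within its support, to multiples of $1/C$ for a large integer constant $C$. By Lemma 2(a) this costs at most $B(T+1)/C\le\eta/2$. □

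### The Algorithm

A coarse forecast need not come from any plan. We use coarse forecasts as targets, and find real plans that the tests cannot tell apart from them.

**Theorem 1.** *Let $\mathcal T$ have relay length $k\ge1$. Under Assumptions 1 and 2, for every $\varepsilon>0$, an $\varepsilon$-optimal policy and its value can be computed for instances respecting $\mathcal T$ in deterministic time $\exp(O(\log^{k+1}N))$.*

*Proof.* We show by backward induction on $t$ that, for every constant $\eta>0$, two tasks can be done in the stated time when $\mu$ has polynomial bit size. The first is to estimate $V_t(x,\mu)$ within $\eta$. The second is to find a choice within $\eta$ of the supremum in (1). Equation (2) averages polynomially many terms, so it suffices to treat (1).

Let $\xi>0$ be a small constant, let $C$ be given by Lemma 3 for error $\xi$, and let $C'$ be a sufficiently large constant.

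*Candidates.* Enumerate the center's action. For each accessible agent $i$, enumerate a $C'$-coarse forecast $\hat\mu_i$ from period $t+1$, with return time supported on
$$\{t+1,T\}\cup\{e:(i,t,e)\in\mathcal T\}.$$
Every $e<T$ in this set has $d_i(t+1,e)\le k$, so there are $\exp(O(b^{k+1}))$ combinations. Complete each to a target profile $\hat\mu$ using the given forecasts of the absent agents.

For each accessible $i$ and each $e<T$ with $\hat p_i(e)>0$, use the induction hypothesis to approximate every $\phi\in\Phi_C(t+1,i,e,\hat\mu)$ by a function $\tilde\phi$ with $\|\tilde\phi-\phi\|_\infty\le\xi$. Then, separately for each accessible agent, maximize $\rho_i$ over its plans subject to
$$|p_i(e)-\hat p_i(e)|\le\xi\quad\text{for all }e,$$
$$\big|\langle\tilde\phi,\,p_i(e)q_i^e\rangle-p_i(e)\langle\tilde\phi,\hat q_i^e\rangle\big|\le3\xi\,p_i(e)\quad\text{for all these }e\text{ and }\tilde\phi.$$
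These are linear programs. If all are feasible, their solutions and the center's action form a candidate. Estimate the objective in (1) within $\xi$ for every candidate, and keep the best.

*Feasible plans are close to the target.* Let $\mu'$ be the profile resulting from any feasible plans. Where $p_i(e)=0$, set $q_i^e=\hat q_i^e$. The constraints give $|\langle\phi,q_i^e-\hat q_i^e\rangle|\le5\xi$ for all the tests used.

Transform $\mu'$ into $\hat\mu$ as follows. First replace each $p_i$ by $\hat p_i$, at total cost at most $nTB\xi$. Then replace the relevant $q_i^e$ in decreasing order of $e$. When $q_i^e$ is replaced, all return-time distributions and all components for later periods already agree with $\hat\mu$. The tests in Lemma 3(a) are therefore those of $\hat\mu$, and the step costs at most $6\xi$. Thus
$$\Delta_{t+1}(\mu',\hat\mu)\le\zeta:=nT(B+6)\xi.\tag{5}$$

*Every choice is feasible for some target.* Take any choice. Round the return-time distributions of its plans, within their supports, to accuracy $\xi$. Then construct the $\hat q_i^e$ from (4) in decreasing order of $e$. The tests needed at each step depend only on the parts of $\hat\mu$ already constructed. For large enough $C'$ the resulting target is enumerated. Since $\|\tilde\phi-\phi\|_\infty\le\xi$, the given plans satisfy its constraints.

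The candidate for this target has each $\rho_i$ at least as large as the given choice. By (5), their continuation values differ by at most $2\zeta$. The selected candidate is therefore within $2\zeta+2\xi$ of the supremum. A small enough $\xi$ accomplishes both tasks.

*Running time.* By (3), there are $\exp(O(b^{k+1}))$ recursive calls and constraints in total. Test values can be rounded to a constant number of bits. Each linear program has polynomially many variables, so its vertices have polynomial bit size. The recursion has constant depth. This completes the induction.

Finally, there are only polynomially many sequences of visible states. Run the procedure along each with $\eta=\varepsilon/T$. By Lemma 1 the resulting policy is $\varepsilon$-optimal, and summing over these sequences gives its exact value. □

### A Game with Staggered Tables

For the lower bound we view a plan as a table that is read at one random entry. In a relay, the next table must be fixed before that entry becomes known. We use this to make each table vouch for a restriction of the polynomial encoded by its predecessor.

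Let $\mathbb F$ be a finite field. Polynomials may take values in any finite-dimensional $\mathbb F$-vector space. The *density* of $Z\subseteq Y$ is $|Z|/|Y|$.

**Lemma 4.** *Let $G\subseteq\mathbb F$, $Y=G^h$ and $0<\theta\le1$, with $h/|G|\le\theta^4/8$.*

*(a) At most $2/\theta$ multilinear polynomials agree with a given function on a subset of $Y$ of density at least $\theta$.*

*(b) For each $r\in Y$, let $f(r)$ be a multilinear polynomial in $\ell$ variables. All but a fraction $6\ell|Y|/(\theta^2|\mathbb F|)$ of the points $c\in\mathbb F^\ell$ have the following property. Whenever $r\mapsto f(r)(c)$ agrees with a multilinear polynomial on a set $Z$ of density at least $\theta$, there is a multilinear polynomial $g$ in $\ell+h$ variables with $f(r)=g(\cdot,r)$ for all $r\in Z$.*

*Proof.* We use a counting bound: there are at most $2/\alpha$ sets of density at least $\alpha$ whose pairwise intersections have density at most $\alpha^2/2$. Indeed, given $M$ such sets, let $W$ count those containing a random point, and let $w=E[W]\ge M\alpha$. Then
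$$w^2\le E[W^2]\le w+M^2\alpha^2/2\le w+w^2/2,$$
so $w\le2$.

By the Schwartz–Zippel lemma, distinct multilinear polynomials agree on a set of density at most $h/|G|$. This gives (a).

For (b), first let $\ell=1$ and write $f(r)(X)=u_0(r)+Xu_1(r)$. Let $\Lambda$ be the set of pairs $(g_0,g_1)$ of multilinear polynomials that agree with $(u_0,u_1)$ on a set of density at least $\theta^2/2$. The counting bound gives $|\Lambda|\le4/\theta^2$.

Call $c$ *accidental* if, for some pair in $\Lambda$ and some $r\in Y$,
$$(u_0,u_1)(r)\ne(g_0,g_1)(r)\quad\text{but}\quad(u_0+cu_1)(r)=(g_0+cg_1)(r).$$
Each pair and each $r$ account for at most one $c$. So at most $4|Y|/\theta^2$ values are accidental.

Suppose two distinct non-accidental values $c,c'$ violate the property, with sets $Z,Z'$ and polynomials $v,v'$. Solve $g_0+cg_1=v$ and $g_0+c'g_1=v'$. The pair $(g_0,g_1)$ agrees with $(u_0,u_1)$ on $Z\cap Z'$. If this set had density at least $\theta^2/2$, the pair would lie in $\Lambda$. As $c$ is not accidental, the pair would then agree with $(u_0,u_1)$ on all of $Z$, contradicting the choice of $Z$.

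By the counting bound, at most $2/\theta$ non-accidental values violate the property. In total at most $6|Y|/\theta^2$ values do.

For general $\ell$, substitute the coordinates of $c$ one at a time. At each step apply the case $\ell=1$, with values in the space of multilinear polynomials in the variables not yet substituted. By a union bound, all steps succeed except with the stated probability. When they do, agreement on $Z$ propagates back through all $\ell$ steps. □

We also use the short PCP of Dinur (2007). It gives a polynomial-time verifier for 3SAT formulas with $m$ clauses that tosses $O(\log m)$ coins and nonadaptively reads $O(1)$ bits of a proof of length $m\operatorname{polylog}m$. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $1/2$.

*Parameters.* Fix $k\ge1$ and $\delta\in(0,1)$. Put
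$$\beta=\frac{\delta}{3k+2},\qquad\theta_j=\beta^{k+1-j}\quad(0\le j\le k+1).$$
Repeat the PCP verifier a constant number of times to reduce its error to $\theta_0$. Index the proof by $\{0,1\}^{(k+1)\ell}$, with $\ell$ as small as possible. Choose a prime field $\mathbb F$ and a subset $G$ with
$$|G|=\lceil8k\ell/\theta_1^4\rceil,\qquad|\mathbb F|\ge\frac{6\ell|G|^{k\ell}}{\theta_1^2\beta},\qquad\log|\mathbb F|=O(\ell\log\ell).$$
The PCP verifier reads a nonzero field element as the bit 1.

Divide the $(k+1)\ell$ variables into $k+1$ *blocks* of size $\ell$. For $1\le j\le k+1$, let $Y_j=G^{(k+1-j)\ell}$, viewed as a set of assignments to blocks $j+1,\dots,k+1$.

*The game.* Sets $D_1,\dots,D_k\subseteq\mathbb F^\ell$ are determined during play. Write $D_{\le j}=D_1\times\dots\times D_j$, with $D_{\le0}$ a single point. A *table* $f_j$ assigns to each $r\in Y_j$ a function
$$f_j(r):D_{\le j-1}\times\mathbb F^\ell\to\mathbb F$$
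that is multilinear in its last block. As $Y_{k+1}$ is a single point, the table $f_{k+1}$ is a single function, which we call $Q$.

1. The prover fixes $f_1$.
2. For $j=1,\dots,k$:
   * The verifier announces $r_{j-1}$ and a uniform $c_j\in\mathbb F^\ell$. Here $r_0$ is the string of PCP coins, and $r_{j-1}$ is uniform in $Y_{j-1}$ for $j\ge2$.
   * The set $D_j$ consists of $c_j$, the $j$th blocks of the PCP query points, and the $j$th blocks of $r_1,\dots,r_{j-1}$.
   * The prover fixes $f_{j+1}$.
3. The verifier draws a uniform $r_k\in Y_k$. It accepts if
   * (i) $Q(d,r_j)=f_j(r_j)(d)$ for all $1\le j\le k$ and $d\in D_{\le j}$, and
   * (ii) the PCP verifier accepts the values of $Q$ at its query points.

All draws are independent. By the choice of the sets $D_j$, the function $Q$ is defined at every point where it is evaluated. These sets have constant size. Hence the *transcript*, consisting of the coins, the entries $f_j(r_j)$ and $Q$, has length
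$$L=O(2^\ell\ell\log\ell+\log m)=m^{1/(k+1)}\operatorname{polylog}m.\tag{6}$$

**Lemma 5.** *If the formula is satisfiable, some prover is always accepted. Otherwise every prover is accepted with probability at most $\delta$.*

*Proof.* In the first case, let $g$ be the multilinear extension of a valid proof. The prover takes each $f_j(r)$ to be the restriction of $g(\cdot,r)$, and both checks pass.

Now suppose the formula is unsatisfiable. A *level-$j$ polynomial* is a function on $D_{\le j-1}\times\mathbb F^{(k+2-j)\ell}$ that is multilinear in blocks $j,\dots,k+1$. Equivalently, it is a multilinear polynomial with values in $\mathbb F^{D_{\le j-1}}$. Let $\Lambda_j$ be the set of level-$j$ polynomials $g$ such that $f_j(r)=g(\cdot,r)$ on a subset of $Y_j$ of density at least $\theta_j$. This set is determined once $f_j$ is fixed. Lemma 4(a) gives $|\Lambda_j|\le2/\theta_j$, and $\Lambda_{k+1}=\{Q\}$.

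For $1\le j\le k$ and $g\in\Lambda_{j+1}$, let
$$Z_j(g)=\{r\in Y_j:\ f_j(r)(d)=g(d,r)\text{ for all }d\in D_{\le j}\}.$$
Consider three kinds of bad event.

* The PCP verifier, on coins $r_0$, accepts some member of $\Lambda_1$. This has probability at most $2\theta_0/\theta_1=2\beta$.
* The point $c_j$ violates Lemma 4(b) for $f_j$ and $\theta_j$. As $c_j$ is drawn after $f_j$ is fixed, this has probability at most $\beta$ for each $j$.
* The point $r_j$ lies in a set $Z_j(g)$ of density less than $\theta_j$, for some $g\in\Lambda_{j+1}$. As $r_j$ is drawn after $f_{j+1}$ is fixed, this has probability at most $2\theta_j/\theta_{j+1}=2\beta$ for each $j$.

Their total probability is at most $(3k+2)\beta=\delta$. Suppose none occurs and the verifier accepts. We show by backward induction that each $\Lambda_j$ contains a polynomial $g_j$ whose restriction to $D_{\le k}\times\mathbb F^\ell$ is $Q$. Start with $g_{k+1}=Q$.

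Given $g_{j+1}$, let $Z=Z_j(g_{j+1})$. Check (i) says that $r_j\in Z$, so $Z$ has density at least $\theta_j$. Since $c_j\in D_j$, the map $r\mapsto f_j(r)(\cdot,c_j)$ agrees on $Z$ with the multilinear polynomial $r\mapsto g_{j+1}(\cdot,c_j,r)$. Lemma 4(b) gives a level-$j$ polynomial $g_j$ with $f_j(r)=g_j(\cdot,r)$ on $Z$. Thus $g_j\in\Lambda_j$.

For every $d\in D_{\le j}$, the multilinear polynomials $g_j(d,\cdot)$ and $g_{j+1}(d,\cdot)$ agree on $Z$. Its density exceeds $k\ell/|G|$, so they are equal. Hence $g_j$ restricts to $g_{j+1}$, and so to $Q$.

By check (ii), the PCP verifier accepts $g_1\in\Lambda_1$. This is the first bad event, a contradiction. □

### Hardness for Every Timetable

ETH implies that 3SAT with $m$ clauses has no deterministic $2^{o(m)}$-time algorithm (Impagliazzo, Paturi, and Zane 2001). Call a problem *$h$-hard* if there is a constant $a$ such that, under ETH, it has no deterministic algorithm with running time
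$$\exp\Big(O\Big(\frac{\log^hN}{(\log\log N)^a}\Big)\Big).$$

**Theorem 2.** *Let $\mathcal T$ have relay length $k\ge1$, and let $0<\varepsilon<\gamma^{T-1}$. Under Assumptions 1 and 2, $\varepsilon$-planning for instances respecting $\mathcal T$ is $(k+1)$-hard.*

*Proof.* Take a relay $(i_j,\tau_j,e_j)_{j\le k}$ in $\mathcal T$, and choose $\delta$ with $(1-\delta)\gamma^{T-1}>\varepsilon$. We implement the game along this relay.

*Agents.* On entering period $\tau_j+1$, agent $i_j$ moves to an inaccessible state labeled by a uniform $r_j\in Y_j$. It stays there through period $e_j-1$, when its action is a string $w_j$. In period $e_j$ it is in the accessible state $(r_j,w_j)$. At all other times agents are in an idle accessible state. Strings are decoded into table entries by a fixed rule, with malformed strings read as zero.

*Center.* The center's state is a log, which grows as follows.

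* On entering period $e_{j-1}$, for $1\le j\le k$, a uniform $c_j$ is appended. When $j=1$, the coins $r_0$ are appended too.
* In period $e_j$, for $1\le j<k$, the center's action includes a claimed copy of $(r_j,w_j)$, which is appended.
* In period $e_k-1$, its action includes a function $Q$, which is appended.

The center's transitions thus depend only on its own state and action.

*Rewards.* Agent 1 earns 1 in every period. For $j<k$, agent $i_j$ loses 1 in period $e_j$ if the center's copy differs from its state. Agent $i_k$ loses 1 in period $e_k$ if the verifier rejects the transcript formed by the log and $(r_k,w_k)$. Losses occur only in accessible states and in distinct periods. Definition 1 and Assumption 2 therefore hold, and the instance respects $\mathcal T$.

If the formula is satisfiable, the center copies faithfully, issues the honest table $f_j$ as its plan in period $\tau_j$, and logs the honest $Q$. It has the information needed, because $\tau_{j+1}\ge e_{j-1}$ and $e_k-1\ge e_{k-1}$. No loss ever occurs.

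Suppose the formula is unsatisfiable, and fix a deterministic policy. The answer $w_1$ depends only on $r_1$. For $j<k$ we have $\tau_{j+1}<e_j$, so agent $i_{j+1}$ leaves before $r_j$ is revealed and before $c_{j+1}$ is drawn. Its answer $w_{j+1}$ therefore depends only on $r_{j+1}$ and on
$$r_0,\dots,r_{j-1},\ c_1,\dots,c_j.$$
Finally, $Q$ is chosen without knowledge of $r_k$.

The policy thus defines a prover. By Lemma 5, the true transcript is rejected with probability at least $1-\delta$. Whenever it is rejected, either some copy was wrong or agent $i_k$ incurs its loss. The expected discounted loss is at least $(1-\delta)\gamma^{T-1}>\varepsilon$. So $\varepsilon$-planning decides satisfiability.

States and actions are strings of length $O(L)$. Hence $N=2^{O(L)}$, and the instance can be built in time $2^{O(L)}\operatorname{poly}(m)$. By (6), $L^{k+1}=m\operatorname{polylog}m$. For large enough $a$, an algorithm with the excluded running time would decide 3SAT in time $2^{o(m)}$. □

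### Infinite Horizons

We now drop the timetable. Discounting limits how much of a relay can matter, so the required accuracy determines the exponent.

**Theorem 3.** *Consider infinite-horizon instances under Assumptions 1 and 2, with $n\ge2$ and $\kappa=\lfloor\log_\gamma\varepsilon\rfloor\ge2$.*

*(a) $\varepsilon$-planning can be done, and an $\varepsilon$-optimal policy found, in time $\exp(O(\log^\kappa N))$. No limit on inaccessibility is needed.*

*(b) If $k\ge1$ and $\varepsilon<\gamma^k\min(\gamma,1-\gamma)$, then $\varepsilon$-planning is $(k+1)$-hard. This holds even if every outage lasts one period and at most one agent is inaccessible at a time.*

*In particular, the problem is $\kappa$-hard if $\gamma\le1/2$ and $\varepsilon$ is not an integer power of $\gamma$.*

*Proof.* (a) Truncate at $T=\kappa+1$. The discarded periods contribute between $0$ and $\gamma^T<\varepsilon$ to the normalized value. The full timetable has relay length $T-2=\kappa-1$. Apply Theorem 1 with error $\varepsilon-\gamma^T$, and act arbitrarily from period $T$ on.

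(b) Use the construction of Theorem 2 on the alternating relay of length $k$. Add a clock to every state and freeze all states from period $k+1$ on, so that the final loss recurs forever. A wrong copy occurs by period $k$ and costs at least $(1-\gamma)\gamma^k$ in normalized value. A final rejection costs $\gamma^{k+1}$. The optimal value is therefore 1 for satisfiable formulas, and at most
$$1-(1-\delta)\gamma^k\min(\gamma,1-\gamma)$$
otherwise. For small $\delta$ the gap exceeds $\varepsilon$. The last statement follows by taking $k=\kappa-1$. □

**Remark.** Theorems 2 and 5 of Seuken et al. state that exact planning is in P when outages have a priori bounded length. Under ETH this is incompatible with our Theorems 2 and 3, which apply to outages of one period. Their proofs enumerate all local policies of bounded length. However, an agent with state set $S_i$ and action set $A_i$ can have $|A_i|^{|S_i|}$ decision rules for a single period, so this enumeration is not polynomial. Their own NP-hardness reduction also uses just one outage of one period.

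A relay need not be built into the instance, because random failures produce one by chance.

**Theorem 4.** *Fix $n\ge2$ and $\gamma,\alpha\in(0,1)$. Under Assumptions 1 and 2, consider infinite-horizon instances in which each agent is inaccessible in each period $t\ge1$ with probability $\alpha$, independently of the other agents and of the past. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, $\varepsilon$-planning is $h$-hard for some $h\ge c\log(1/\varepsilon)$.*

*Proof.* Start from the construction of Theorem 2 on the alternating relay of length $k$, with $\delta=1/2$, with clocks, and with no losses after period $k+1$. Add to each agent's state a fresh random bit that determines its accessibility. Each of the two relay agents becomes permanently *void* as soon as its accessibility departs from the alternating pattern. A void agent incurs no losses. The center can tell which agents are void.

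If the formula is satisfiable, the center plays as before, except that it simulates any void agent. When that agent's entry is due, the center logs an arbitrary $r_j$ together with the honest answer. No loss occurs, and the value is 1.

Suppose the formula is unsatisfiable. With probability at least $\min(\alpha,1-\alpha)^{2k+2}$, both relay agents follow the pattern through period $k+1$. Condition on any realization of the accessibility bits in which they do. The coins of the game remain independent and uniform, so the soundness argument of Theorem 2 applies. The value is at most
$$1-\tfrac12(1-\gamma)\big(\gamma\min(\alpha,1-\alpha)^2\big)^{k+1}.$$
Take the largest $k$ for which this gap exceeds $\varepsilon$. □

By Theorem 3(a), the order $\log(1/\varepsilon)$ cannot be improved.

## Incentive Analysis: Self-Interested Agents

The dynamic Groves mechanism of Seuken et al. calls for an optimal policy. The same team-payment argument applies to the policy of Theorem 1, with a weaker conclusion. We assume a finite horizon, known models and quasilinear utilities. As in their mechanism, payments to inaccessible agents are deferred with interest and are eventually settled.

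**Mechanism 1.** *The center runs the policy of Theorem 1 on the reported states. Whenever it issues a plan with expected reward $\rho_j$ to agent $j$, it credits every other agent with a payment of present value $\rho_j$.*

**Corollary 1.** *Under these assumptions and those of Theorem 1, Mechanism 1 runs in time $\exp(O(\log^{k+1}N))$. Truthful and obedient behavior gives welfare at least $V^*-\varepsilon$. No agent can raise its expected utility, evaluated at period 0, by more than $\varepsilon$ through a unilateral deviation.*

*Proof.* Let agent $i$ use any reporting and action strategy while the others are truthful and obedient. Each $\rho_j$ with $j\ne i$ is still the conditional expectation of agent $j$'s reward under its plan, because that reward depends on agent $i$ only through the center's choice. Agent $i$'s expected utility therefore equals expected welfare. The deviation and the mechanism together form a policy of the general kind we allow, so this welfare is at most $V^*$. Without the deviation it is at least $V^*-\varepsilon$. □

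This is an ex ante guarantee. We do not claim exact incentive compatibility, or a guarantee after every history.

## Conclusion

For a fixed number of agents, bounded rewards and any fixed nonempty timetable, we determined the cost of planning to a small constant error, under ETH and up to powers of $\log\log N$ in the exponent. The power of $\log N$ depends only on the longest relay. The algorithm and the reduction exploit the same phenomenon: each hand-over multiplies by about $\log N$ the number of bits of an emergency policy that can affect the outcome. A designer who controls the schedule can lower the exponent by aligning or nesting outages, without shortening any of them.

We leave open the exact exponent for discount factors above $1/2$ and for independent link failures, as well as the removal of the $\log\log N$ factors. The constants in our algorithm are large, and it would be useful to know whether forecast compression can be made practical for short relays.
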